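# How much Fisher information can stimulus-dependent correlations carry?

Claude

*Autonomous unpublished manuscript*

**Abstract.** A population of $N$ neurons has $N(N-1)/2$ correlation coefficients, and each may be tuned to a stimulus. We ask how much Fisher information the best choice of these tuning curves provides. We consider Gaussian responses to a circular stimulus, with constant rates and variances, where at most a fraction $\rho<1$ of each cell's variance is shared. If the correlation tuning curves contain no harmonic above $m$, the stimulus-averaged information is at most
$$\frac{m^2}{4}\,\frac{(\gamma N)^2}{2+\gamma N},\qquad \gamma=\frac{\rho}{1-\rho}.$$
This value is attained for every even $N\ge4$, and only by codes that store the stimulus in the relative phase of two assemblies. The bound extends to pairwise readouts of non-Gaussian responses with conditionally independent private noise. With two further terms, it extends to Gaussian populations with tuned rates and variances. Without a limit on the harmonics, the maximum is of order $N^{1+1/k}$ when the $k$th derivatives of the correlation tuning curves are bounded, and of order $N\log^2N$ when these curves are uniformly analytic.

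## 1. Introduction

Correlations between neurons change with the stimulus [1, 2], sometimes while firing rates hardly change at all [3]. Josić, Shea-Brown, Doiron and de la Rocha [4] separated two consequences of this dependence. In *correlation shaping*, correlations alter the information in rates and variances. In *correlation coding*, the changes in correlation are themselves the signal.

Their analysis gives two pictures of correlation coding. In a small, weakly correlated population with constant variances, each pair contributes $(\rho_{ij}')^2$ to the Fisher information, so the total can grow like $N^2$. This expansion breaks down once $N$ exceeds the inverse of the correlation strength. For large populations they assume the product form $\rho_{ij}=s_is_j$, and without spatial decay they find a small contribution that is linear in $N$. However, the product form has only $N$ free tuning curves. Could a population that uses all of its pairs do much better?

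Other work leaves this question open. Shamir and Sompolinsky found linear growth of the information in second order statistics for particular models, with tuned variances as its main source [5, 6]. Quadratic codes and their readout were studied further in [7], and beneficial patterns of stimulus-dependent correlation were identified in the retina [8, 9]. The closest general results are those of Hu, Zylberberg and Shea-Brown [10]. They optimize over all correlation matrices, for linear Fisher information and two global measures of coding, and show that optima lie on the boundary of the allowed set. The Fisher information in the *changes* of correlation poses a different problem. The unknown is a whole curve of matrices, which must move quickly while remaining positive definite. We know of no earlier solution to this problem.

Here we solve it for Gaussian responses, assuming only that each cell has some private noise and that the correlation tuning curves have limited bandwidth. The solution is exact for even $N\ge4$. It shows that quadratic growth ends at $N\approx2/\gamma$ for every such correlation structure.

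Section 2 describes the model. In Section 3 we find the maximal information and the codes that attain it. In Section 4 we add tuned rates and variances. In Section 5 we remove the limit on bandwidth, and find that growth with $N$ is set by the smoothness of correlation tuning. Proofs are given in the appendices.

## 2. Setup

**Structure of correlations.** The stimulus $\theta$ is an angle, and $\langle\cdot\rangle$ is the uniform average over $\theta$. The response $r_i$ of cell $i$ has mean $f_i(\theta)$ and variance $v_i(\theta)>0$. The correlation matrix $R(\theta)$ has entries $\rho_{ij}(\theta)$, and the covariance matrix has entries $Q_{ij}=\rho_{ij}\sqrt{v_iv_j}$. All of these functions are $2\pi$-periodic and continuously differentiable.

Fix $0<\rho<1$ and let $\gamma=\rho/(1-\rho)$. We call the correlations *admissible* if, for every $\theta$,
$$R=(1-\rho)\,\mathrm{Id}+\rho K,\qquad K\succeq0,\qquad K_{ii}=1. \tag{1}$$
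Here $K\succeq0$ means that $K$ is positive semidefinite. Condition (1) says that at least a fraction $1-\rho$ of each cell's variance is private. It places no restriction on the rank or spatial arrangement of the shared noise. For example, the form $\rho_{ij}=s_is_jc_{ij}$ used in [4] is admissible whenever $s_i^2\le\rho$ and $(c_{ij})$ is a correlation matrix.

The correlations have *bandwidth* $m$, a positive integer, if each $\rho_{ij}$ is a trigonometric polynomial of degree at most $m$. Cosine tuning corresponds to $m=1$. Assumptions of both kinds are needed, since the information can be made arbitrarily large by removing the private noise or by making the tuning curves oscillate rapidly.

**Fisher information.** For Gaussian responses [4, 11],
$$I_F=I_F^{\rm mean}+I_F^{\rm cov},\qquad I_F^{\rm mean}=\mathbf f'^{\,T}Q^{-1}\mathbf f',\qquad I_F^{\rm cov}=\tfrac12\operatorname{Tr}\big[(Q^{-1}Q')^2\big]. \tag{2}$$
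Primes denote derivatives in $\theta$. For independent cells the two terms reduce to
$$J^{\rm mean}=\sum_i\frac{(f_i')^2}{v_i},\qquad J^{\rm var}=\frac12\sum_i\Big(\frac{v_i'}{v_i}\Big)^2 .$$
A *pure correlation code* is a population in which all $f_i$ and $v_i$ are constant.

For matrices we write $X\cdot Y=\operatorname{Tr}(X^TY)$, and $\|X\|$ for the Frobenius norm.

## 3. The case of pure correlation codes

**Phase codes.** We first describe the codes that turn out to be optimal. Give each cell an assembly label $\sigma_j=\pm1$ and a phase $\phi_j$, and set
$$\rho_{ij}(\theta)=\rho\cos(\psi_i-\psi_j)\quad(i\ne j),\qquad \psi_j=\phi_j+\sigma_j\frac{m\theta}{2}. \tag{3}$$
Correlations within an assembly are then independent of the stimulus, while those between assemblies are fully modulated. We call (3) a *phase code* if
$$\sum_j\sigma_j=0,\qquad \sum_{\sigma_j=1}e^{2\mathrm i\phi_j}=\sum_{\sigma_j=-1}e^{2\mathrm i\phi_j}=0. \tag{4}$$
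These conditions can be met exactly when $N$ is even and at least 4. One may, for instance, space the phases in each assembly evenly over $[0,\pi)$.

**Theorem 1.** *Every Gaussian pure correlation code with admissible correlations of bandwidth $m$ satisfies*
$$\langle I_F\rangle\le\mathcal C_N:=\frac{m^2}{4}\,\frac{(\gamma N)^2}{2+\gamma N}. \tag{5}$$
*Equality holds if and only if the code is a phase code, and then $I_F(\theta)=\mathcal C_N$ for every $\theta$. Moreover, every code in this class satisfies $I_F(\theta)\le m^2\gamma N/4$ at each individual stimulus.*

The proof is in Appendix B. For odd $N\ge5$, the maximum lies between $\mathcal C_{N-1}$ and $\mathcal C_N$, since one cell may be left independent.

**Small and large populations.** When $\gamma N\ll1$ we have $\mathcal C_N\approx m^2\gamma^2N^2/8$, and information is proportional to the number of pairs. When $\gamma N\gg1$ we have $\mathcal C_N\approx m^2\gamma N/4$, and it is proportional to the number of cells. At fixed bandwidth, therefore, no correlation structure improves on the linear growth found in [4].

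The constant has a simple interpretation. A Poisson cell with mean count $\bar f(1+\cos m\theta)$ has average Fisher information $m^2\bar f$. The best correlation code of bandwidth $m$ is thus worth less than $\gamma/4$ spikes per cell in this rate code. For $\rho=0.2$, this is one sixteenth of a spike.

The main step towards the exact value (5) is a sharp inequality of Bernstein type, proved in Appendix A.

**Lemma.** *Admissible correlations of bandwidth $m$ satisfy*
$$\sum_{i<j}\big\langle(\rho_{ij}')^2\big\rangle\le\frac{N^2}{4}\cdot\frac{m^2\rho^2}{2}. \tag{6}$$

A fully modulated pair, $\rho_{ij}=\rho\cos m\theta$, contributes $m^2\rho^2/2$. Positivity therefore allows the equivalent of only $N^2/4$ such pairs. This is the number of pairs joining two assemblies of equal size.

**Non-Gaussian responses.** Outside the Gaussian family, higher moments can carry information that the covariance does not constrain. We can still bound what is available from products of pairs of responses. Let $x_i=(r_i-f_i)/\sqrt{v_i}$, and define
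$$T=\sum_{i\ne j}H_{ij}x_ix_j+2\sum_ih_ix_i,\qquad I^{\rm pair}(\theta)=\sup_{(H,h)\neq0}\frac{(\partial_\theta\,\mathbb E_\theta T)^2}{\operatorname{Var}_\theta T}, \tag{7}$$
where $H$ is symmetric with zero diagonal. This is the linear Fisher information in the responses together with their pairwise products.

**Theorem 2.** *Consider a pure correlation code of bandwidth $m$ whose moments up to order four are finite and continuous in $\theta$. Suppose that, for each $\theta$, the responses are independent given some shared random state, with conditional variances at least $(1-\rho)v_i$. Then $\langle I^{\rm pair}\rangle\le\mathcal C_N$. Gaussian phase codes attain equality.*

The shared state may have any distribution. For example, the theorem covers conditionally Poisson cells whose conditional mean counts stay above $(1-\rho)v_i$. The proof is in Appendix C. It also shows that an optimal readout of a phase code near $\theta$ is $\operatorname{Im}(e^{\mathrm im\theta}z_+\bar z_-)$, where $z_\pm=\sum_{\sigma_j=\pm1}x_je^{\mathrm i\phi_j}$. Thus a single product of two population vectors suffices.

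## 4. Populations with tuned rates and variances

We now fix arbitrary single-cell tuning curves $f_i$ and $v_i$, and ask how much correlations can add through shaping and coding together. Only the correlations are required to have bandwidth $m$.

**Theorem 3.** *For Gaussian responses with admissible correlations of bandwidth $m$,*
$$\langle I_F\rangle\le(1+\gamma)\langle J^{\rm mean}\rangle+\Big(1+\frac\gamma2\Big)\langle J^{\rm var}\rangle+\mathcal C_N. \tag{8}$$
*Suppose further that the population consists of an even number of triples, with the same $f_i$ and $v_i$ within each triple. Then there is a choice of correlations (3)–(4) for which the two sides of (8) differ by exactly*
$$\Delta=\frac{\gamma}{2+\gamma N}\Big\langle J^{\rm var}+\frac\gamma4\Big(\sum_i\frac{v_i'}{v_i}\Big)^2\Big\rangle. \tag{9}$$

The proof is in Appendix B. If the variances are constant, then $\Delta=0$ and (8) is the exact maximum for such populations.

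Suppose instead that the variances of the triples are evenly spaced shifts of one positive $C^2$ curve $v$. Then $J^{\rm var}=O(N)$. Also $\sum_iv_i'/v_i=O(1)$, because $v'/v$ is Lipschitz and has mean zero. Hence (8) gives the maximum up to an error that stays bounded as $N\to\infty$.

The factor $1+\gamma=1/(1-\rho)$ is familiar from uniform correlations [11]. What Theorem 3 adds is that, in these populations, shaping and coding do not compete. The same shared variance can serve both purposes.

## 5. Effects of the smoothness of correlation tuning

Tuning curves are rarely exact trigonometric polynomials, and one might expect small high harmonics to be harmless. This is true of rates: since $I_F^{\rm mean}\le(1+\gamma)J^{\rm mean}$, a bound on the normalized slopes $f_i'/\sqrt{v_i}$ already forces at most linear growth. Correlations behave differently.

Let $\hat\rho_{ij}(n)=\langle\rho_{ij}e^{-\mathrm in\theta}\rangle$. We show in Appendix D that every admissible Gaussian pure correlation code satisfies, for every real $m>0$,
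$$\sqrt{\langle I_F\rangle}\le\frac m2\sqrt{\gamma N}+\frac1{1-\rho}\Big(\sum_{i<j}\sum_{|n|>m}n^2|\hat\rho_{ij}(n)|^2\Big)^{1/2}. \tag{10}$$
In this bound, low harmonics contribute in proportion to the number of cells, and high harmonics in proportion to the number of pairs. Balancing the two gives the true rate of growth.

**Theorem 4.** *Fix $\rho$, and let $\mathcal M_N$ be the supremum of $\langle I_F\rangle$ over admissible Gaussian pure correlation codes in one of the following classes. The parameters $L,a>0$ and the integers $k,m\ge1$ are fixed as $N\to\infty$.*

*(a) For $C^k$ tuning curves with $|\rho_{ij}^{(k)}|\le L$,*
$$\kappa_k^--o(1)\le\frac{\mathcal M_N}{\frac\gamma4L^{2/k}N^{1+1/k}}\le\kappa_k^+,$$
*where*
$$\kappa_k^-=(8k\rho^2)^{-1/k}\frac{2k\gamma}{1+2k\gamma},\qquad \kappa_k^+=k^{2/k}\Big(1+\frac1k\sqrt{\frac2{\rho(1-\rho)}}\Big)^2.$$

*(b) For analytic tuning curves with $|\hat\rho_{ij}(n)|\le Le^{-a|n|}$ for all $n\ne0$,*
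$$\mathcal M_N\sim\frac{\gamma}{16a^2}N\log^2N.$$

*(c) For bandwidth $m$, $\mathcal M_N\sim m^2\gamma N/4$.*

*In each case the lower bound is achieved at every stimulus by codes whose correlations are all nonnegative, and whose largest modulation $\max_{i,j}(\max_\theta\rho_{ij}-\min_\theta\rho_{ij})$ tends to zero.*

The codes are constructed in Appendix E. Bounded slope thus permits growth like $N^2$, and bounded curvature like $N^{3/2}$. We have not determined the best constant in (a), although both $\kappa_k^\pm$ tend to 1 as $k\to\infty$.

**Remark 1:** The exact optimizers in Theorem 1 have strongly modulated correlations of both signs. Part (c) shows that neither feature is needed to come close to the optimum in a large population. Weak correlation tuning in every recorded pair is therefore compatible with a nearly optimal correlation code.

**Remark 2:** The codes used for (a) and (b) rely on a high harmonic $n$, and determine $\theta$ only modulo $2\pi/n$. The theorem concerns the discrimination of nearby stimuli, and makes no claim about global decoding error.

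## 6. Discussion

We have found the largest Fisher information that band-limited correlations can carry in a Gaussian population with private noise. A single formula joins the small and large population regimes of [4]. The crossover between them follows from the requirement that the shared covariance be positive semidefinite at every stimulus.

The optimal code has a known relative in vision. In (3), both assemblies receive the same random two-dimensional signal, rotated relative to each other by $m\theta$. Up to an envelope set by the receptive fields, this is how the left and right inputs of the binocular energy model respond to a random dot stereogram [12]. Haefner and Bethge computed the Fisher information of those inputs [13]. Theorem 1 shows that, under our assumptions, this arrangement is the only one that attains (5).

We have not restricted the information entering the population. Such a restriction can only lower the maxima found here [7, 14]. It remains to be seen which of these codes a circuit can produce when correlations are tied to firing rates, as in [2].

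## Appendix A. A Bernstein inequality for correlation matrices

We use three classical results.

- **Matrix Fejér–Riesz theorem** [15]. If an $N\times N$ matrix trigonometric polynomial of degree at most $m$ is positive semidefinite for every $\theta$, then it equals $V(e^{\mathrm i\theta})V(e^{\mathrm i\theta})^*$ for an $N\times N$ matrix polynomial $V$ of degree at most $m$.
- **Bernstein–Szegő inequality** [16]. If $t$ is a real trigonometric polynomial of degree at most $n$ and $|t|\le1$, then $(t')^2+n^2t^2\le n^2$.
- **Riesz interpolation formula** [17]. There are finitely many real numbers $\lambda_l,\theta_l$, depending only on $n$, with $\sum_l|\lambda_l|=n$, such that $t'(\theta)=\sum_l\lambda_lt(\theta+\theta_l)$ for every trigonometric polynomial of degree at most $n$.

Let $\nu=m/2$. Factor $K=VV^*$, and let $U$ be the real $N\times2N$ matrix formed by placing the real and imaginary parts of $e^{-\mathrm i\nu\theta}V$ side by side. Since $K$ is real, $K=UU^T$. The rows $u_i^T$ of $U$ are unit vectors.

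The entries of $U$ are trigonometric polynomials of degree at most $m$ in $\theta/2$. The last two results above therefore apply to them with $n$ replaced by $\nu$. Averages involving $U$ are taken over $[0,4\pi]$. Put
$$A=U^TU,\qquad B=U'^TU',\qquad C=U^TU'.$$

For a fixed unit vector $e$, apply the Bernstein–Szegő inequality to $e^Tu_i$. This gives $|u_i'|\le\nu$. Summing the same inequality over $i$ gives $e^T(B+\nu^2A)e\le\nu^2N$. Thus
$$\|U'\|^2\le\nu^2N,\qquad B+\nu^2A\preceq\nu^2N\,\mathrm{Id}. \tag{11}$$

We now compute $\langle\|K'\|^2\rangle$ in two ways. From $K'=U'U^T+UU'^T$,
$$\|K'\|^2=2\operatorname{Tr}(AB)+2\operatorname{Tr}(C^2). \tag{12}$$
Integrating by parts, and using $K''=U''U^T+2U'U'^T+UU''^T$,
$$\langle\|K'\|^2\rangle=-\langle K\cdot K''\rangle=-2\langle\operatorname{Tr}(AU^TU'')\rangle-2\langle\|C\|^2\rangle .$$
Since $\operatorname{Tr}(C^2)\le\|C\|^2$, taking the mean of the two expressions gives
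$$\langle\|K'\|^2\rangle\le\langle\operatorname{Tr}(AB)\rangle-\langle\operatorname{Tr}(AU^TU'')\rangle. \tag{13}$$

The norm $\|U\|_4=\langle\operatorname{Tr}[(U^TU)^2]\rangle^{1/4}$ is invariant under shifts of $\theta$. Two applications of the Riesz formula give $\|U''\|_4\le\nu^2\|U\|_4$. By Hölder's inequality, first for Schatten norms and then for the average,
$$|\langle\operatorname{Tr}(U^TUU^TU'')\rangle|\le\|U\|_4^3\|U''\|_4\le\nu^2\langle\operatorname{Tr}(A^2)\rangle .$$
We insert this in (13), and use (11) together with $A\succeq0$ and $\operatorname{Tr}A=N$:
$$\langle\|K'\|^2\rangle\le\big\langle\operatorname{Tr}[A(B+\nu^2A)]\big\rangle\le\nu^2N^2. \tag{14}$$
As $\sum_{i<j}(\rho_{ij}')^2=\rho^2\|K'\|^2/2$, this proves the Lemma. ∎

## Appendix B. The general bound and the cases of equality

**Upper bounds.** Since $R^{-1}\preceq(1+\gamma)\mathrm{Id}$, we have $I_F^{\rm mean}\le(1+\gamma)J^{\rm mean}$.

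For $I_F^{\rm cov}$ we use the factor $U$ and a free weight $w$. The idea of bounding Fisher information through an adjustable factorization is borrowed from the purification bounds of quantum estimation [18, 19]. Let
$$G=\frac{R}{1-\rho}=\mathrm{Id}+\gamma UU^T,\qquad \Lambda=\operatorname{diag}\Big(\frac{v_i'}{2v_i}\Big),\qquad E=G'+\Lambda G+G\Lambda .$$
With $S=\operatorname{diag}(\sqrt{v_i})$ we have $Q=(1-\rho)SGS$ and $Q'=(1-\rho)SES$. Hence $2I_F^{\rm cov}=\operatorname{Tr}[(G^{-1}E)^2]$. Setting $H=G^{-1}EG^{-1}$,
$$2I_F^{\rm cov}=H\cdot E=\operatorname{Tr}(HGHG)=\|H\|^2+2\gamma\|HU\|^2+\gamma^2\|U^THU\|^2. \tag{15}$$

For real $w$, define
$$X=2\Lambda+\gamma(1-w)K',\qquad Y=wU'+\Lambda U.$$
Then $E=X+\gamma(YU^T+UY^T)$, so that
$$H\cdot E=H\cdot X+2\gamma\,(HU)\cdot Y. \tag{16}$$
Subtracting the last expression in (15) from twice (16), and completing squares, gives the identity
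$$2I_F^{\rm cov}=\|X\|^2+2\gamma\|Y\|^2-\|H-X\|^2-2\gamma\|HU-Y\|^2-\gamma^2\|U^THU\|^2. \tag{17}$$

Now $\Lambda\cdot K'=0$, because $K'$ has zero diagonal. Also $U'\cdot(\Lambda U)=0$ and $\|\Lambda U\|=\|\Lambda\|$, because the $u_i$ are unit vectors. Since $J^{\rm var}=2\|\Lambda\|^2$, we obtain
$$I_F^{\rm cov}\le\tfrac12\|X\|^2+\gamma\|Y\|^2=\Big(1+\frac\gamma2\Big)J^{\rm var}+\frac{\gamma^2(1-w)^2}{2}\|K'\|^2+\gamma w^2\|U'\|^2. \tag{18}$$
By (11) and (14), the average of the last two terms is at most
$$\nu^2\Big[\tfrac12(\gamma N)^2(1-w)^2+\gamma Nw^2\Big].$$
For $w=\gamma N/(2+\gamma N)$ this equals $\mathcal C_N$, which proves (5) and (8). Taking $w=1$ in (18) and using (11) gives the bound at individual stimuli in Theorem 1.

**Equality forces a phase code.** Suppose that a pure code has $\langle I_F\rangle=\mathcal C_N$, and take $w=\gamma N/(2+\gamma N)$. Since $0<w<1$, we must have $\langle\|U'\|^2\rangle=\nu^2N$ and equality throughout (14). The three subtracted terms in (17) are continuous and nonnegative, so they must vanish for every $\theta$.

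First, $\langle\|U'\|^2\rangle=\nu^2\langle\|U\|^2\rangle$. By Parseval's identity, $U$ contains only the frequencies $\pm\nu$. Thus $u_j=a_j\cos\nu\theta+b_j\sin\nu\theta$, and $a_j,b_j$ are orthonormal because $|u_j|=1$. Let $\Pi_j$ be the orthogonal projection onto their span. Then $B+\nu^2A=\nu^2\sum_j\Pi_j$.

Second, equality in the last step of (14) gives
$$0=\Big\langle\operatorname{Tr}\Big[A\sum_j(\mathrm{Id}-\Pi_j)\Big]\Big\rangle=\sum_{i,j}\big\langle|(\mathrm{Id}-\Pi_j)u_i|^2\big\rangle .$$
All the planes therefore coincide. In an orthonormal basis of the common plane, $u_j=(\cos\psi_j,\sin\psi_j)^T$ with $\psi_j=\phi_j+\sigma_j\nu\theta$ and $\sigma_j=\pm1$. This is (3).

Third, (17) gives $HU=wU'$ and $U^THU=0$. Hence $U^TU'=0$. In the basis just chosen,
$$U^TU'=\frac\nu2\sum_j\sigma_j\begin{pmatrix}-\sin2\psi_j&\cos2\psi_j+1\\ \cos2\psi_j-1&\sin2\psi_j\end{pmatrix}. \tag{19}$$
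This vanishes identically if and only if $\sum_j\sigma_j=0$ and $\sum_j\sigma_je^{2\mathrm i\psi_j}=0$ for all $\theta$. The two assemblies contribute multiples of $e^{\mathrm im\theta}$ and $e^{-\mathrm im\theta}$ to the latter sum, so these conditions are equivalent to (4).

**Phase codes attain the bound.** For a phase code, take $u_j=(\cos\psi_j,\sin\psi_j)^T$. Conditions (4) give $A=\frac N2\mathrm{Id}$ and $C=0$. By (12), $\|K'\|^2=\nu^2N^2$.

The matrix $\Pi=2K/N$ is an orthogonal projection, and $G=\mathrm{Id}+p\Pi$ with $p=\gamma N/2$. Differentiating $\Pi^2=\Pi$ shows that $K'$ maps the range of $\Pi$ into its kernel, and the kernel into the range. Therefore
$$\tfrac12\operatorname{Tr}[(G^{-1}G')^2]=\frac{\gamma^2\|K'\|^2}{2(1+p)}=\mathcal C_N. \tag{20}$$
This completes the proof of Theorem 1. ∎

**Populations of triples.** Place half of the triples in each assembly, and give the cells of each triple the phases $0,2\pi/3,4\pi/3$. Both $e^{\mathrm i\psi_j}$ and $e^{2\mathrm i\psi_j}$ then sum to zero over each triple. This has three consequences. Conditions (4) hold. The vector with entries $f_i'/\sqrt{v_i}$ is annihilated by $U^T$, so that $I_F^{\rm mean}=(1+\gamma)J^{\rm mean}$. Finally, $U^T\Lambda U=\frac12(\operatorname{Tr}\Lambda)\,\mathrm{Id}$.

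Expanding $E$ and using (20),
$$I_F^{\rm cov}=\mathcal C_N+2\operatorname{Tr}(G^{-1}G'\Lambda)+\|\Lambda\|^2+\operatorname{Tr}(G^{-1}\Lambda G\Lambda).$$
Here $G^{-1}=\mathrm{Id}-\frac p{1+p}\Pi$. The second term vanishes, because $K'$ and $\Pi K'=UU'^T$ both have zero diagonal. Since $\Pi_{ii}=2/N$, the last term equals
$$\|\Lambda\|^2+\frac{p^2}{1+p}\Big(\operatorname{Tr}(\Pi\Lambda^2)-\|\Pi\Lambda\Pi\|^2\Big)=\|\Lambda\|^2+\frac{\gamma^2N}{2+\gamma N}\Big(\|\Lambda\|^2-\frac{(\operatorname{Tr}\Lambda)^2}N\Big).$$
Subtracting $I_F^{\rm cov}$ from $\mathcal C_N+(2+\gamma)\|\Lambda\|^2$ and averaging gives (9). This completes the proof of Theorem 3. ∎

## Appendix C. Pairwise readouts of non-Gaussian responses

Fix $\theta$ and put $\epsilon=1-\rho$. Write $x=y+\xi$, where $y$ is the conditional mean of $x$ given the shared state. Conditionally, the $\xi_i$ are independent and centered, with variances $\epsilon+t_i$, where $t_i\ge0$. We have $\mathbb Ey=0$ and
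$$R-\epsilon\,\mathrm{Id}=\mathbb E\,yy^T+\operatorname{diag}(\mathbb Et_i)\succeq0 .$$
So the correlations are admissible, and this matrix is $\rho UU^T$, with $U$ as in Appendix A.

The readout $T$ differs from its conditional mean by $2(Hy+h)^T\xi+\xi^TH\xi$. These two terms are conditionally uncorrelated, since $H$ has zero diagonal. The conditional variance of $T$ is therefore
$$4\sum_i(\epsilon+t_i)(Hy+h)_i^2+2\sum_{i,j}H_{ij}^2(\epsilon+t_i)(\epsilon+t_j)\;\ge\;4\epsilon|Hy+h|^2+2\epsilon^2\|H\|^2+4\epsilon\sum_{i,j}H_{ij}^2t_j .$$
Taking expectations, and using the law of total variance,
$$\operatorname{Var}T\ge2\epsilon^2\big(\|H\|^2+2\gamma\|HU\|^2\big)+4\epsilon|h|^2 .$$

Equation (16) holds for any symmetric $H$. With $\Lambda=0$ it gives
$$\partial_\theta\mathbb ET=H\cdot R'=\epsilon\big(H\cdot X+2\gamma(HU)\cdot Y\big).$$
By the Cauchy–Schwarz inequality, $I^{\rm pair}\le\frac12\|X\|^2+\gamma\|Y\|^2$. We showed in Appendix B that the average of this quantity is at most $\mathcal C_N$ for a suitable $w$.

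A Gaussian phase code satisfies the hypotheses, since $x=\sqrt\rho\,U\zeta+\sqrt\epsilon\,\eta$ for independent standard Gaussian vectors $\zeta$ and $\eta$. Take $H=K'$ and $h=0$, so that $T=-2m\operatorname{Im}(e^{\mathrm im\theta}z_+\bar z_-)$. Then
$$\partial_\theta\mathbb ET=\rho\|K'\|^2,\qquad \operatorname{Var}T=2\operatorname{Tr}(HRHR)=2\epsilon^2(1+p)\|K'\|^2 .$$
By (20), the ratio in (7) equals $\mathcal C_N$. ∎

## Appendix D. Upper bounds without a limit on bandwidth

**Proof of (10).** The argument adapts the interpolation proof of Bernstein's inequality [17]. Let $P=\gamma K$, $G=\mathrm{Id}+P$ and $W=\mathrm{Id}-G^{-1}$. Then $W'=G^{-1}P'G^{-1}$. Since $G\succeq\mathrm{Id}$,
$$2I_F=W'\cdot P',\qquad \|W'\|^2\le\|G^{-1/2}P'G^{-1/2}\|^2=2I_F. \tag{21}$$

Consider the function
$$g(t)=\langle W(\theta)\cdot P(\theta+t)\rangle=\sum_ng_ne^{\mathrm int},\qquad g_n=\operatorname{Tr}[\hat W(-n)\hat P(n)].$$
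Because $0\preceq W\preceq\mathrm{Id}$, $P\succeq0$ and $\operatorname{Tr}P=\gamma N$, we have $0\le g(t)\le\gamma N$. By Parseval's identity, $2\langle I_F\rangle=\sum_nn^2g_n$, and the sum converges absolutely.

Let $b$ be the $2m$-periodic function that equals $s^2$ on $[-m,m]$:
$$b(s)=\frac{m^2}3+\frac{2m^2}{\pi^2}\sum_{j\ne0}\frac{(-1)^j}{j^2}e^{\mathrm ij\pi s/m}.$$
We use $g\ge0$ for odd $j$, and $g\le\gamma N$ for the other terms:
$$\sum_nb(n)g_n=\frac{m^2}3g(0)+\frac{2m^2}{\pi^2}\sum_{j\ne0}\frac{(-1)^j}{j^2}g\Big(\frac{j\pi}m\Big)\le\Big(\frac13+\frac16\Big)m^2\gamma N. \tag{22}$$

The difference $n^2-b(n)$ vanishes for $|n|\le m$, and lies in $[0,n^2]$ otherwise. Let $\tau$ denote the last term of (10), so that $\sum_{|n|>m}n^2\|\hat P(n)\|^2=2\tau^2$. By the Cauchy–Schwarz inequality and (21),
$$\Big|\sum_n(n^2-b(n))g_n\Big|\le\langle\|W'\|^2\rangle^{1/2}\sqrt2\,\tau\le2\tau\sqrt{\langle I_F\rangle}.$$
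Adding (22), we obtain $\langle I_F\rangle\le m^2\gamma N/4+\tau\sqrt{\langle I_F\rangle}$. This implies (10). ∎

**Upper bounds in Theorem 4.** In case (a), Parseval's identity gives $\sum_{|n|>m}n^2|\hat\rho_{ij}(n)|^2\le L^2m^{2-2k}$. Therefore
$$\tau\le\frac{NLm^{1-k}}{\sqrt2\,(1-\rho)} .$$
Choosing $m=(kL\sqrt N)^{1/k}$ in (10) and squaring gives the constant $\kappa_k^+$.

In case (b), $\tau=O(Nme^{-am})$ as $m\to\infty$. Choose $m=(\log N+\log\log N)/(2a)$. Then $\tau=o(m\sqrt N)$, and (10) gives $\mathcal M_N\le(1+o(1))\gamma N\log^2N/(16a^2)$.

In case (c), the upper bound follows from Theorem 1.

## Appendix E. Codes with weak, nonnegative correlations

**Construction.** We superpose many phase codes, and mix them so that the modulation is spread over many pairs. Fix integers $d\ge3$, $q\ge1$ and $n\ge1$ with $4dq\le N$, and put $\delta=\sqrt{2/d}$. Let $F$ be the $d\times d$ Hartley matrix,
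$$F_{jl}=d^{-1/2}\big[\cos(2\pi jl/d)+\sin(2\pi jl/d)\big].$$
It is orthogonal, and $|F_{jl}|\le\delta$. Let $\operatorname{Rot}(s)$ be the rotation of the plane through the angle $s$, and set
$$O=F\otimes\operatorname{Rot}(n\theta),\qquad Z=\begin{pmatrix}0&O\\O^T&0\end{pmatrix}.$$
The $4d\times4d$ matrix $Z$ is symmetric, and satisfies
$$Z^2=\mathrm{Id},\qquad ZZ'=-Z'Z,\qquad (Z')^2=n^2\,\mathrm{Id}. \tag{23}$$

Writing $\mathbf 1_l$ for the vector of $l$ ones, we give $4dq$ of the cells the matrix
$$K=(1-\delta)(\mathrm{Id}+Z)\otimes\mathbf 1_q\mathbf 1_q^T+\delta\,\mathbf 1_{4dq}\mathbf 1_{4dq}^T ,$$
and leave the other cells independent. This matrix is positive semidefinite, with unit diagonal. Its entries are nonnegative, because those of $Z$ are at most $\delta$ in absolute value. Each $\rho_{ij}$ is a constant plus a sinusoid of frequency $n$ and amplitude at most $\rho\delta$.

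**Information.** Let $\mathcal V$ be the span of the vectors
$$(Fe\otimes x,\;e\otimes y)\otimes\mathbf 1_q,\qquad x,y\in\mathbb R^2,\quad e\perp\mathbf 1_d,\quad e\perp F^T\mathbf 1_d .$$
This space does not depend on $\theta$, has dimension at least $4(d-2)$, and is orthogonal to $\mathbf 1_{4dq}$. It is invariant under $G=\mathrm{Id}+\gamma K$, which acts on it as $(1+\beta)\mathrm{Id}+\beta Z$, where $\beta=\gamma q(1-\delta)$. By (23), on $\mathcal V$,
$$(G^{-1}G')^2=\frac{\beta^2n^2}{1+2\beta}\,\mathrm{Id}.$$
The orthogonal complement of $\mathcal V$ is also invariant, and contributes a nonnegative amount to (2). Hence, for every $\theta$,
$$I_F(\theta)\ge\frac{2(d-2)\beta^2n^2}{1+2\beta}.$$
If $d\to\infty$ and $4dq\sim N$, this becomes
$$I_F(\theta)\ge(1-o(1))\,\frac{\gamma Nn^2}{4}\,\frac{2\gamma q}{1+2\gamma q}. \tag{24}$$

**Lower bounds in Theorem 4.** For (a), take $q=k$ and $d=\lfloor N/(4k)\rfloor$. Let $n$ be the largest integer with $\rho\delta n^k\le L$. Then $n^2\sim(L^2N/(8k\rho^2))^{1/k}$, and (24) gives the constant $\kappa_k^-$.

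For (b) and (c), take $q=\lceil\log N\rceil$ and $d=\lfloor N/(4q)\rfloor$. The last factor in (24) then tends to 1. For (b), let $n$ be the largest integer with $\rho\delta\le Le^{-an}$, so that $n\sim\log N/(2a)$. For (c), let $n=m$.

In all three cases the modulation is at most $2\rho\delta$, which tends to zero. ∎

## References

1. A. Kohn and M. A. Smith. Stimulus dependence of neuronal correlation in primary visual cortex of the macaque. *J. Neurosci.* 25, 2005.
2. J. de la Rocha, B. Doiron, E. Shea-Brown, K. Josić, and A. Reyes. Correlation between neural spike trains increases with firing rate. *Nature* 448, 2007.
3. E. Vaadia et al. Dynamics of neuronal interactions in monkey cortex in relation to behavioural events. *Nature* 373, 1995.
4. K. Josić, E. Shea-Brown, B. Doiron, and J. de la Rocha. Stimulus-dependent correlations and population codes. *Neural Comput.* 21, 2009. arXiv:0810.2152.
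5. M. Shamir and H. Sompolinsky. Correlation codes in neuronal populations. *Adv. Neural Inf. Process. Syst.* 14, 2001.
6. M. Shamir and H. Sompolinsky. Nonlinear population codes. *Neural Comput.* 16, 2004.
7. Q. Yang, E. Walker, R. J. Cotton, A. S. Tolias, and X. Pitkow. Revealing nonlinear neural decoding by analyzing choices. *Nat. Commun.* 12, 2021.
8. F. Franke et al. Structures of neural correlation and how they favor coding. *Neuron* 89, 2016.
9. J. Zylberberg, J. Cafaro, M. H. Turner, E. Shea-Brown, and F. Rieke. Direction-selective circuits shape noise to ensure a precise population code. *Neuron* 89, 2016.
10. Y. Hu, J. Zylberberg, and E. Shea-Brown. The sign rule and beyond: boundary effects, flexibility, and noise correlations in neural population codes. *PLoS Comput. Biol.* 10, 2014. arXiv:1307.3235.
11. L. F. Abbott and P. Dayan. The effect of correlated variability on the accuracy of a population code. *Neural Comput.* 11, 1999.
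12. I. Ohzawa, G. C. DeAngelis, and R. D. Freeman. Stereoscopic depth discrimination in the visual cortex: neurons ideally suited as disparity detectors. *Science* 249, 1990.
13. R. M. Haefner and M. Bethge. Evaluating neuronal codes for inference using Fisher information. *Adv. Neural Inf. Process. Syst.* 23, 2010.
14. R. Moreno-Bote, J. Beck, I. Kanitscheider, X. Pitkow, P. Latham, and A. Pouget. Information-limiting correlations. *Nat. Neurosci.* 17, 2014.
15. M. Rosenblum. Vectorial Toeplitz operators and the Fejér–Riesz theorem. *J. Math. Anal. Appl.* 23, 1968.
16. R. A. DeVore and G. G. Lorentz. *Constructive Approximation*, Chapter 4. Springer, 1993.
17. A. Zygmund. *Trigonometric Series*, Vol. II, Chapter X. Cambridge University Press, 1959.
18. A. Fujiwara and H. Imai. A fibre bundle over manifolds of quantum channels and its application to quantum statistics. *J. Phys. A* 41, 2008.
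19. B. M. Escher, R. L. de Matos Filho, and L. Davidovich. General framework for estimating the ultimate precision limit in noisy quantum-enhanced metrology. *Nat. Phys.* 7, 2011.
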